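\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\argmin}{\operatorname{argmin}}

\title{Order restricted estimation in an additive hazard model with a singular design: a Chernoff limit at the optimal rate $n^{2/9}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all individuals share the same environmental exposure, the design matrix of Aalen's additive hazard model is singular at every time, and the effect of the exposure is not identified. We show that monotonicity of the parameter functions can replace the rank condition. Under monotonicity the effect is identified if and only if the exposure path has unbounded variation on every interval. We construct an estimator that has no bandwidth or other tuning parameter and is consistent for every such path. When the exposure is a nondegenerate It\^o process, the estimator converges pointwise at the rate $n^{2/9}$ to Chernoff's distribution, with an explicit scale. The rate holds uniformly over classes of monotone Lipschitz functions, and a local minimax lower bound over the same classes shows that it cannot be improved.
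\end{abstract}

\section{Introduction}

This paper is about estimating, from right-censored data, the time-varying effect of an exposure that is common to a whole cohort.

Suppose that $n$ individuals are followed from a common date, and let $x(t)$ be the level at time $t$ of, say, air pollution or temperature. An individual with covariates $z=(z_0,\ldots,z_p)$, where $z_0=1$, has the hazard function
\begin{equation}\label{model}
h(t\mid z)=\sum_{j=0}^p\{\alpha_j(t)+\beta_j(t)x(t)\}z_j .
\end{equation}
Here $\beta_0$ is the main effect of the exposure. If $z_j$ is a genotype, then $\beta_j$ is a gene--environment interaction.

This is an additive hazard model in the sense of Aalen \cite{aalen}, with $2(p+1)$ covariates. Its design matrix, however, has rank at most $p+1$ at all times, so the least squares estimator of the cumulative effects does not exist. No other estimator can work in the unrestricted model, since $(\alpha_j-\psi x,\beta_j+\psi)$ gives the same hazard as $(\alpha_j,\beta_j)$ for every function $\psi$.

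Anevski and Merai \cite{am} proposed to take the parameter functions of the Aalen model to be monotone. Their reasons were that monotonicity has a clinical meaning, as early or late onset of an effect, and that it removes the need for a bandwidth. Environmental factors are their example of late onset. For a design of full rank they obtain the rate $n^{1/3}$, Chernoff's limit distribution and a minimax lower bound.

We show that the same restriction also makes the rank condition dispensable, and we give the corresponding theory for the model \eqref{model}. The estimator uses isotonic regression twice. On each time interval we fit a constant effect by least squares, with a monotone $\alpha_j$ as nuisance parameter. We then combine these fits by the max--min formula.

The rate has a simple explanation. The isotonic fit of the nuisance function is constant on intervals of length about $n^{-1/3}$, and only the variation of $x$ inside these intervals is informative. For a diffusion this variation has variance of order $n^{-1/3}$. The effective sample size is therefore $n^{2/3}$, and its cube root is $n^{2/9}$.

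Several lines of earlier work are related. The monotone estimators in \cite{yhuang,am,am2} start from Aalen's estimator of the cumulative effect, and so need full rank. Partly linear and additive isotonic regression \cite{jhuang,mammenyu} rely on the covariates not being functions of one another, whereas here $x$ is a function of time. The idea that the fine-scale variation of an exposure separates its effect from a smoother trend comes from the study of temporal and spatial confounding \cite{dmh,paciorek}. Bolin and Wallin \cite{bw} and Datta and Stein \cite{ds} give conditions for consistent estimation of a constant slope in Gaussian random field models, by generalised least squares and by differencing. Minimax rates for a constant slope are given in \cite{xhuang}. In our problem the effect is a function, and it and the trend are constrained by their shape. As far as we know, the estimator, the rate and the limit theorem below are new.

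The plan of the paper is the following. Section \ref{sec:model} describes the data. Section \ref{sec:est} defines the estimator $\tilde\beta$. There Theorem \ref{thm:cons} shows that it is consistent for every exposure path for which the effect is identified. Section \ref{sec:limit} treats an It\^o exposure. Theorem \ref{thm:rate} gives the uniform rate, and the main result, Theorem \ref{thm:limit}, is
\[
n^{2/9}c(t_0)^{-1}\{\tilde\beta(t_0)-\beta(t_0)\}\ \stackrel{d}{\to}\ \argmin_{s\in\R}\{w(s)+s^2\},
\]
where $w$ is a standard two-sided Brownian motion. Section \ref{sec:lower} contains the matching lower bound, Theorem \ref{thm:lower}, and Section \ref{sec:disc} is a discussion.

\section{The survival analysis model setting}\label{sec:model}

We take the study period to be $[0,1]$. Individual $i$ has an event time $T_i$, a censoring time $T_i^c$ and a covariate vector $z_i$. We observe $x$, the $z_i$, the counting processes $N_i(t)=1\{T_i\le t\wedge T_i^c\}$ and the at-risk processes $Y_i(t)=1\{T_i\wedge T_i^c\ge t\}$.

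\begin{ass}\label{a1}
The path $x:[0,1]\to[0,1]$ is continuous. Given $x$, the triples $(T_i,T_i^c,z_i)$ are i.i.d. The pair $(T_i^c,z_i)$ has a fixed law, under which $z_i$ is bounded and $\E z_iz_i^T$ is nonsingular. The function $t\mapsto\PP(T_i^c\ge t\mid z_i)$ is Lipschitz and bounded away from zero on $[0,1]$, uniformly in $z_i$. Given $(x,T_i^c,z_i)$, the time $T_i$ has the hazard \eqref{model}, with continuous parameter functions.
\end{ass}

\begin{ass}\label{a2}
For one fixed index $k$, the functions $\alpha:=\alpha_k$ and $\beta:=\beta_k$ are nondecreasing.
\end{ass}

The target is $\beta$. The other parameter functions need not be monotone.

Our starting point is Aalen's estimator for the covariates $z_i$ alone, cf.\ \cite{abgk}. Let $\hat\Sigma(t)=n^{-1}\sum_iY_i(t)z_iz_i^T$, let $J(t)$ indicate that $\hat\Sigma(t)$ is invertible, and let $e_k$ be the $k$th unit vector. Put
\[
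\hat A(t)=\frac1n\sum_{i=1}^n\int_0^tJ\,e_k^T\hat\Sigma^{-1}z_i\,dN_i,\qquad
A(t)=\int_0^t(\alpha+\beta x),\qquad V=\hat A-A .
\]

The eigenvalues of $\Sigma(t)=\E\{\hat\Sigma(t)\mid x\}$ are at least some $2c>0$. Since $\hat\Sigma(t)\ge\hat\Sigma(1)$, with probability $1-O(1/n)$ the eigenvalues of $\hat\Sigma(t)$ are at least $c$ for all $t$. On this event $V$ coincides with
\[
V^*(t)=\frac1n\sum_{i=1}^n\int_0^t1\{\lambda_{\min}(\hat\Sigma)\ge c\}\,e_k^T\hat\Sigma^{-1}z_i\,\{dN_i-Y_i\,h(u\mid z_i)\,du\}.
\]
Given $x$, this is a martingale with bounded integrands. Consequently
\begin{equation}\label{basic}
\|V\|_\infty=O_P(n^{-1/2}),\qquad \PP(\text{the total variation of $V$ exceeds }C)\to0
\end{equation}
for a constant $C$. The asymptotic variance of $\sqrt n\,V$ per unit time is
\[
v(t)=e_k^T\Sigma(t)^{-1}\,\E\{Y_i(t)h(t\mid z_i)z_iz_i^T\mid x\}\,\Sigma(t)^{-1}e_k .
\]
It depends on $x$ only through the path up to time $t$.

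\section{The order restricted estimator}\label{sec:est}

Let $F$ be a function on a compact interval $I$ that is continuous apart from finitely many jumps in the interior. At a jump we give $F$ the smaller of its two one-sided limits. Let $\ch_{u,u'}F$ be the chord of $F$ between $u$ and $u'$. The difference between $F$ and its greatest convex minorant on $I$ is
\begin{equation}\label{chord}
D_IF(r)=\max\{F(r)-\ch_{u,u'}F(r):\ u\le r\le u',\ u,u'\in I\}.
\end{equation}
It vanishes at the end points of $I$, and it is unchanged if an affine function is added to $F$. Also $\|D_IF-D_I\tilde F\|_\infty\le2\|F-\tilde F\|_\infty$.

We call the components of the open set $\{D_IF>0\}$ the \emph{blocks} of $F$ on $I$. If $r$ lies in a block, the end points of that block attain the maximum in \eqref{chord}.

For $F$ of bounded variation define the \emph{score}
\[
U_I(F)=\int_Ix\,d(D_IF),
\]
and write $U_I(\theta)=U_I(\hat A-\theta X)$, where $X(t)=\int_0^tx$. Thus
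\[
U_I(\theta)=\int_Ix\,\{d\hat A-\theta x\,dt-\hat\alpha_{I,\theta}\,dt\},
\]
where $\hat\alpha_{I,\theta}$ is the isotonic estimator of $\alpha$ on $I$ when $\beta$ is set equal to $\theta$. So $U_I(\theta)=0$ is the least squares equation for a constant effect on $I$. We define
\begin{equation}\label{est}
\hat\theta_I=\sup\{\theta:U_I(\theta)>0\},\qquad
\tilde\beta(t_0)=\sup_{s<t_0}\ \inf_{t>t_0}\ \hat\theta_{[s,t]},\qquad 0<t_0<1 .
\end{equation}
Here and below $s$ and $t$ range over the rationals in $[0,1]$, which almost surely are not event times. The second formula is the max--min formula of isotonic regression \cite{rwd}, with $\hat\theta_I$ in place of the average over $I$. It makes $\tilde\beta$ nondecreasing.

The score is not linear in $F$, but its increments have an exact representation.

\begin{lem}\label{lem:pert}
Let $H$ be continuously differentiable and $0\le\lambda\le1$. If $r$ lies in a block $B$ of $F+\lambda H$ on $I$, put
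\[
L_\lambda(r)=|B|,\qquad y_\lambda(r)=x(r)-\frac1{|B|}\int_Bx,
\]
and otherwise put $L_\lambda(r)=y_\lambda(r)=0$. Then
\[
U_I(F+H)-U_I(F)=\int_0^1\!\!\int_Iy_\lambda(r)H'(r)\,dr\,d\lambda .
\]
In particular, $\theta\mapsto U_I(F-\theta X)$ is continuous and nonincreasing.
\end{lem}

\begin{proof}
Let $g_\lambda$ equal $H'-|B|^{-1}\int_BH'$ on each block $B$ of $F+\lambda H$, and zero elsewhere. Its integral from $\min I$ to $r$ equals $H(r)-\ch_BH(r)$ if $r\in B$, and zero if $r$ is in no block. By \eqref{chord}, $\lambda\mapsto D_I(F+\lambda H)(r)$ is a maximum of affine functions, and this integral is a subgradient of it at $\lambda$.

Integrating over $\lambda$ shows that $D_I(F+H)-D_IF$ is absolutely continuous, with derivative $\int_0^1g_\lambda\,d\lambda$. Since $\int_Bxg_\lambda=\int_By_\lambda H'$, the formula follows. The last claim follows from $\int_Iy_\lambda x=\int_Iy_\lambda^2\in[0,1]$.
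\end{proof}

By this monotonicity, the estimator can be studied one value of $\theta$ at a time:
\begin{equation}\label{switch}
\begin{aligned}
&\text{if for some $s<t_0$, } U_{[s,t]}(\theta)>0\text{ for all }t>t_0,&&\text{then }\tilde\beta(t_0)\ge\theta;\\
&\text{if for some $t>t_0$, } U_{[s,t]}(\theta)<0\text{ for all }s<t_0,&&\text{then }\tilde\beta(t_0)\le\theta .
\end{aligned}
\end{equation}

The next lemma shows that the noiseless score has the correct sign, even on long intervals where a constant effect is far from the truth. We call $x$ \emph{rough} if it has unbounded variation on every nondegenerate interval.

\begin{lem}\label{lem:sign}
Let $x$ be rough, and suppose that $a=\beta-\theta$ is not identically zero on $I$. If $a\ge0$ on $I$, then $U_I(A-\theta X)>0$. If $a\le0$ on $I$, then $U_I(A-\theta X)<0$.
\end{lem}

\begin{proof}
Put $f=\alpha+ax$ and $D=D_I(A-\theta X)$. Then $D'$ is $f$ minus its projection in $L^2(I)$ on the nondecreasing functions, and $D'=0$ a.e.\ outside the blocks. On a block $B=(u,u')$ we have $D'=f-c$ for a constant $c$. Since $D\ge0$ and $D(u)=D(u')=0$, we have $f(u)\ge c\ge f(u')$.

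Suppose first that $a$ has no zero in $I$. On $B$ write $x=D'/a+\phi$, with $\phi=(c-\alpha)/a$. Then
\[
\int_BxD'=\int_B\frac{(D')^2}a-\int_BD\,d\phi .
\]
If $a>0$, then $c\ge f(u')\ge\alpha(u')$, because $x\ge0$. Hence $\phi$ is a product of two nonnegative nonincreasing functions, and $\int_BD\,d\phi\le0$. If $a<0$, then $c\le f(u)\le\alpha(u)$. Hence $\phi=(\alpha-c)/|a|$ is a product of two nonnegative nondecreasing functions, and $\int_BD\,d\phi\ge0$. Summing over the blocks gives
\[
\pm\,U_I(A-\theta X)\,\sup_I|a|\ \ge\ \int_I(D')^2 ,
\]
where $\pm$ is the sign of $a$. Both sides are continuous in $\theta$, so the inequality also holds when $a\ge0$ or $a\le0$.

If the right hand side were zero, $f$ would be nondecreasing. Then $x=(f-\alpha)/a$ would have bounded variation on some interval, contrary to assumption.
\end{proof}

\begin{lem}\label{lem:cont}
Let $F_n$ have uniformly bounded variation and converge uniformly to a continuous $F$, and let $I_n$ converge to a nondegenerate interval $I$. Then $U_{I_n}(F_n)\to U_I(F)$.
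\end{lem}

\begin{proof}
Extend $D_{I_n}F_n$ and $D_IF$ by zero. Mapping $I_n$ affinely onto $I$, we see that $D_{I_n}F_n\to D_IF$ uniformly. The variation of $D_{I_n}F_n$ is at most three times that of $F_n$. Now approximate $x$ uniformly by smooth functions and integrate by parts.
\end{proof}

\begin{theorem}\label{thm:cons}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix the path $x$.
\begin{itemize}
\item[(i)] If $x$ is rough, then $\tilde\beta\to\beta$ in probability, uniformly on compact subsets of $(0,1)$.
\item[(ii)] If $x$ has bounded variation in a neighbourhood of $t_0$, then there are two parameter values that give the same law of the data and have different $\beta(t_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\theta<\beta(t_0)$, and choose $s<t_0$ with $\beta(s)>\theta$. By Lemma \ref{lem:sign}, $U_{[s,t]}(A-\theta X)>0$ for every real $t\in[t_0,1]$. By Lemma \ref{lem:cont}, compactness and \eqref{basic}, with probability tending to one $U_{[s,t]}(\theta)>0$ for all $t>t_0$. Then $\tilde\beta(t_0)\ge\theta$ by \eqref{switch}. The case $\theta>\beta(t_0)$ is symmetric. The convergence is locally uniform because $\tilde\beta$ is monotone and $\beta$ is continuous.

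(ii) Let $\psi$ be a tent function supported in the neighbourhood, with $\psi(t_0)>0$. Both $\psi$ and $\psi x$ are continuous and of bounded variation. Hence $\psi=\beta^{(1)}-\beta^{(0)}$ and $-\psi x=\alpha^{(1)}-\alpha^{(0)}$ for continuous nondecreasing functions $\alpha^{(i)},\beta^{(i)}$. The two pairs give the same hazard, which is positive after a large constant has been added to $\alpha_0$ in both.
\end{proof}

\begin{note}
If $\alpha$ and $\beta$ are both nonincreasing, apply \eqref{est} to $-\hat A$. Replacing $x$ by $1-x$ replaces $(\alpha,\beta)$ by $(\alpha+\beta,-\beta)$. This covers a decreasing (early onset) effect whenever $\alpha+\beta$ is nondecreasing. All our results carry over to these cases.
\end{note}

\section{The limit distribution results for the estimator}\label{sec:limit}

From now on the exposure is random, and probabilities refer to the exposure and the sample jointly. Fix $t_0\in(0,1)$ and a constant $M>1$ with $[t_0-1/M,t_0+1/M]\subset(0,1)$.

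\begin{ass}\label{a3}
The exposure is an It\^o process, $dx=m\,dt+\sigma\,dW^\circ$, with respect to a filtration $(\mathcal G_t)$. Here $W^\circ$ is a Brownian motion, $m$ has bounded paths, and $\sigma$ is continuous and strictly positive. The law of the sample given $\mathcal G_1$ depends only on $x$.
\end{ass}

\begin{ass}\label{a4}
The parameter lies in the class $\mathcal F_M$ defined by Assumption \ref{a2} and the following conditions. All $\alpha_j$ and $\beta_j$ are bounded by $M$ and are $M$-Lipschitz. The hazard \eqref{model} is at least $1/M$ at every exposure level in $[0,1]$. Finally, $\alpha'\ge1/M$ and $\beta'\ge1/M$ a.e.\ on $[t_0-1/M,t_0+1/M]$.
\end{ass}

A logistic transform of an Ornstein--Uhlenbeck process is an example for Assumption \ref{a3}. Under that assumption $x$ is almost surely rough, since its quadratic variation is strictly increasing. It is also H\"older continuous of every order below $1/2$. Under Assumption \ref{a4}, the bounds \eqref{basic} are uniform over $\mathcal F_M$, and so are the bounds
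\[
1/C\le v\le C,\qquad |v(r)-v(r')|\le C\{|r-r'|+|x(r)-x(r')|\}.
\]

We use four scales:
\[
\eta=n^{-3/8}\ \ll\ \ell=n^{-1/3}\ \ll\ \rho=n^{1/100}\ell\ \ll\ \delta=n^{-2/9}.
\]
Here $\ell$ is the typical length of a block, $\rho$ will be an upper bound for that length, and $\delta$ is the typical length of the interval selected in \eqref{est}. Note that $\delta^3=\ell^2$. The scale $\eta$ is the mesh of an auxiliary grid $u_j=j\eta$. We let $x_\eta$ be the step function that equals the mean of $x$ on each cell of this grid.

\emph{Conventions.} Let $I_0=[t_0-\epsilon,t_0+\epsilon]$, where $\epsilon>0$ is sufficiently small in terms of $M$. Define
\[
\Omega_0=\big\{|m|\le C_0,\ \ 1/C_0\le\sigma\le C_0,\ \ |x(r)-x(r')|\le|r-r'|^{2/5}\text{ for }r,r'\in I_0\big\}.
\]
By taking $C_0$ large and $\epsilon$ small we can make $\PP(\Omega_0)$ arbitrarily close to one, so it suffices to argue on $\Omega_0$. On that event $x$ agrees with the It\^o process whose coefficients are truncated at these bounds. Martingale inequalities for increments of $x$ are always applied to the truncated process.

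A statement holds \emph{with high probability} if the probability that it fails and $\Omega_0$ occurs tends to zero, uniformly over $\mathcal F_M$. We write $\xi\prec b$ if, for each $\iota>0$, with high probability $|\xi|\le n^\iota b$ simultaneously for all values of the variables on which $\xi$ and $b$ depend. For example, $x(r)-x(r')\prec|r-r'|^{1/2}+n^{-1}$.

We begin with a Gaussian approximation of $V$.

\begin{lem}\label{lem:noise}
On an extension of the probability space there is a two-sided Brownian motion $W$, depending on $n$ and independent of $\mathcal G_1$, such that
\begin{equation}\label{coupling}
V(r')-V(r)-\{v(r)/n\}^{1/2}\{W(r')-W(r)\}\prec n^{-3/4}+n^{-1/2}|r'-r| .
\end{equation}
In particular $V(r')-V(r)\prec\{(|r'-r|+\ell)/n\}^{1/2}$. Moreover, for intervals $I\ni t_0$,
\begin{equation}\label{fine}
\int_I(x-x_\eta)\,dV\prec\{\eta(|I|+\delta)/n\}^{1/2}\le n^{-9/16}(|I|+\delta).
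\end{equation}
\end{lem}

\begin{proof}
We may replace $V$ by $V^*$, and we work conditionally on $\mathcal G_1$. The martingale $\sqrt n\,V^*$ has jumps of size at most $Cn^{-1/2}$. Its predictable variation has a bounded density $\hat v$, the empirical version of $v$, and $\E|\hat v(r)-v(r)|\le Cn^{-1/2}$. By the Burkholder--Rosenthal inequality, its increments $\xi_j$ over $((j-1)/n,j/n]$ satisfy $\E\xi_j^4\le Cn^{-2}$.

We use the Skorokhod embedding for martingales \cite[Theorem A.1]{hh}. It provides a Brownian motion $W_0$, a filtration $(\mathcal H_j)$ and adapted variables $\tau_j\ge0$ such that
\[
\sum_{i\le j}\xi_i=W_0\Big(\sum_{i\le j}\tau_i\Big),\qquad
\E(\tau_j\mid\mathcal H_{j-1})=\E(\xi_j^2\mid\xi_1,\ldots,\xi_{j-1}),\qquad \E\tau_j^2\le C\E\xi_j^4 .
\]
The conditional mean of $\tau_j$ differs from $\int_{(j-1)/n}^{j/n}v$ by at most $Cn^{-3/2}$ in $L^1$. With Doob's inequality this gives
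\[
\max_{j\le n}\Big|\sum_{i\le j}\tau_i-\int_0^{j/n}v\Big|=O_P(n^{-1/2}).
\]
Define $W$ on $[0,1]$ by $W_0(\int_0^rv)=\int_0^r\sqrt v\,dW$, and extend it independently to $\R$. It is a Brownian motion given $\mathcal G_1$, and is therefore independent of $\mathcal G_1$. By the modulus of continuity of $W_0$,
\[
V^*(r)-n^{-1/2}\int_0^r\sqrt v\,dW\prec n^{-3/4},\qquad r=j/n .
\]

For two such points $r,r'$, the integral $\int_r^{r'}\{\sqrt v-\sqrt{v(r)}\}\,dW$ is conditionally centred Gaussian, with variance $\prec|r'-r|^2$. A union bound gives \eqref{coupling} for these points. An interval of length $1/n$ contains $\prec1$ events, and $W$ and $v$ vary by $\prec n^{-1/2}$ on it. This extends \eqref{coupling} to all $r,r'$.

For \eqref{fine}, use $\|x-x_\eta\|_\infty\prec\eta^{1/2}$ and apply Doob's inequality on each of the $O(\log n)$ intervals $[t_0-2^i\delta,t_0+2^i\delta]\cap[0,1]$, $i\ge0$.
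\end{proof}

We next split the score into a part that does not involve $\theta$ and a drift. Put $a=\beta-\theta$ and
\[
\mu=\alpha'+x\beta' .
\]
On $[t_0-1/M,t_0+1/M]$ we have $1/M\le\mu\le2M$. Since $d(\alpha+ax)=\mu\,dt+a\,dx$, we have, up to an affine function,
\[
\hat A-\theta X=F^0+H,\qquad\text{where}\quad F^0=G+V,\quad G''=\mu,\quad H'(r)=\int_{t_0}^ra\,dx .
\]
From now on $y_\lambda$ and $L_\lambda$ refer to $F^0+\lambda H$. They depend also on $I$ and $\theta$.

On a block $(u,u')$, integration by parts gives $H'(r)=a(r)y_\lambda(r)-\int_u^ry_\lambda\beta'+\text{const}$. Lemma \ref{lem:pert} and the Cauchy--Schwarz inequality therefore yield
\begin{equation}\label{split}
\Big|U_I(\theta)-U_I(F^0)-\int_0^1\!\!\int_Ia\,y_\lambda^2\,dr\,d\lambda\Big|\le M\int_0^1\!\!\int_IL_\lambda\,y_\lambda^2\,dr\,d\lambda .
\end{equation}
Integration by parts also shows that, for any interval $B$ and any $r\in B$,
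\begin{equation}\label{Hbound}
\sup_B|H-\ch_BH|\le|B|\osc_BH'\le|B|\,\{|a(r)|+2M|B|\}\osc_Bx ,
\end{equation}
where $\osc_B$ is the oscillation over the closure of $B$.

To bound the blocks, let $W_r(u)=\ell^{-1/2}\{W(r+\ell u)-W(r)\}$. For a large constant $C_1$ put
\[
R(r)=\sup\Big\{q\ge0:\ q^2\le C_1\big(1+\sup_{|u|\le q}|W_r(u)|\big)\Big\}.
\]
The variable $R(r)$ is independent of $x$, and its law does not depend on $r$ or $n$. By Gaussian tail bounds it has all moments.

\begin{lem}\label{lem:blocks}
Fix $K$. With high probability the following hold for all $I\subset I_0$, $r\in I$, $\lambda\in[0,1]$ and $|\theta-\beta(t_0)|\le K\delta$.
\begin{itemize}
\item[(i)] If $|a(r)|\ge\delta$, then $ML_\lambda(r)\le|a(r)|/2$.
\item[(ii)] If $\lambda=0$ or $|r-t_0|\le K\delta$, then $L_\lambda(r)\le\ell R(r)$ and $y_\lambda(r)^2\le\ell\,\bar y(r)^2$. Here $\bar y(r)$ does not depend on $I,\lambda,\theta$, and $\E\bar y(r)^4\le C$.
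\end{itemize}
In case (ii) we also have $L_\lambda(r)\prec\ell$.
\end{lem}

\begin{proof}
Let $B\ni r$ be a block, of length $L$. At the midpoint of $B$ the function $F^0+\lambda H$ lies above its chord, while $G$ lies at least $L^2/(8M)$ below its own. By \eqref{Hbound},
\begin{equation}\label{mid}
\frac{L^2}{8M}\le\osc_BV+\lambda L\{|a(r)|+2ML\}\osc_Bx\le\osc_BV+\lambda|a(r)|L^{7/5}+2ML^{12/5}.
\end{equation}
The last term is at most $L^2/(24M)$, since $L\le2\epsilon$ is small. Fix a small $\iota>0$. If $L\ge n^\iota\ell$, then also $\osc_BV\le L^2/(24M)$ with high probability, by Lemma \ref{lem:noise}. Hence
\[
L\le\max\big\{n^\iota\ell,\ (24M\lambda|a(r)|)^{5/3}\big\}.
\]
This gives (i), because $n^\iota\ell=o(\delta)$ and $|a|\le2M\epsilon$ on $I_0$ for large $n$.

In case (ii) it gives $L\prec\ell$, because $\delta^{5/3}=o(\ell)$. The term involving $\osc_Bx$ in \eqref{mid} is then $\prec\delta\ell^{3/2}=n^{-1/18}\ell^2$. By \eqref{coupling},
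\[
\osc_BV\le C\ell^2\Big(1+\sup_{|u|\le L/\ell}|W_r(u)|\Big).
\]
Thus $L\le\ell R(r)$. Finally, take $\bar y(r)=\ell^{-1/2}\sup_{|u-r|\le\ell R(r)}|x(u)-x(r)|$, and apply the Burkholder--Davis--Gundy inequality conditionally on $R(r)$.
\end{proof}

The score $U_I(F^0)=-\int_ID_IF^0\,dx$ has an integrand that depends on the future of $x$. We now replace it by an It\^o integral, in which $W$ is treated as known from the start and $x$ supplies the martingale increments.

For a grid point $u_j$ within $\eta$ of $I_0$, define $F_j$ on $[u_j-\rho,u_j+\rho]$ by freezing the exposure at time $u_{j-1}$:
\[
F_j=G_j+\{v(u_{j-1})/n\}^{1/2}\,W,\qquad G_j''=\alpha'+x(u_{j-1})\beta' .
\]
Put
\[
Q_j=D_{[u_j-\rho,u_j+\rho]}F_j(u_j),\qquad Q=\sum_jQ_j\phi_j,
\]
where $\phi_j$ is the tent function of height one on $[u_{j-1},u_{j+1}]$. The process $Q$ is adapted to $\mathcal G_r\vee\sigma(W)$, and $W^\circ$ is still a Brownian motion in this filtration. The midpoint argument above shows that the block of $F_j$ containing $u_j$ has length at most $\ell R(u_j)$. Since $G_j$ is convex,
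\begin{equation}\label{Qbound}
0\le Q_j\le C\ell^2R(u_j)^2 ,
\end{equation}
and in particular $Q\prec\ell^2$. Define the martingale $\mathcal M(r)=-\int_{t_0-\epsilon}^rQ\sigma\,dW^\circ$.

\begin{lem}\label{lem:null}
For intervals $I=[s,t]$ with $t_0\in I\subset I_0$,
\begin{equation}\label{null}
U_I(F^0)-\{\mathcal M(t)-\mathcal M(s)\}\prec n^{-9/16}(|I|+\delta)=n^{-1/144}\,\ell\delta\,(|I|+\delta).
\end{equation}
Consequently $|U_I(F^0)|\le\Xi_n\,\ell\delta\,(|I|+\delta)$ for all these $I$, where $\Xi_n=O_P(1)$ uniformly over $\mathcal F_M$.
\end{lem}

\begin{proof}
Write $D=D_IF^0$, and let $\hat G=F^0-D$ be the convex minorant. On a block $B$ we have $D\le\osc_BV$. So $D\prec\ell^2$, by Lemmas \ref{lem:noise} and \ref{lem:blocks}. We decompose
\[
U_I(F^0)=\int_I(x-x_\eta)\,dV+\int_I(x-x_\eta)(G'-\hat G')\,dr+\int_Ix_\eta\,dD .
\]
The first term is bounded in \eqref{fine}.

(i) \emph{The second term is negligible.} The function $\hat G-G=V-D$ has oscillation $\prec\ell^2$ on subintervals of $I$ of length at most $4\ell$. Since $\hat G$ is convex and $G''\le2M$, this has two consequences. First, $\int|\hat G'-G'|\prec\ell^2$ over any such subinterval. Second, $\hat G'-G'\prec\ell$ at points at distance at least $\ell$ from the ends of $I$.

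By the first, two end pieces of length at most $2\ell$ contribute $\prec\eta^{1/2}\ell^2$. This settles the case $|I|\le4\ell$. Otherwise choose the end pieces of length at least $\ell$, so that the rest of $I$ is a union of grid cells. On the rest, $G'$ and $\hat G'$ are monotone and increase by $\prec|I|+\ell$. Since $x-x_\eta$ has mean zero on each cell, the rest contributes $\prec\eta^{3/2}(|I|+\ell)$. Both contributions are within the bound \eqref{null}, as $\eta^{3/2}=n^{-9/16}$.

(ii) \emph{The third term gives the martingale.} The jump of $x_\eta$ at $u_j$ equals $\int\phi_j\,dx$, which is $\prec\eta^{1/2}$. Summation by parts gives
\[
\int_Ix_\eta\,dD=-\sum_{u_j\in I}D(u_j)\int\phi_j\,dx .
\]
With high probability all blocks of $F^0$ are shorter than $\rho$. If $[u_j-\rho,u_j+\rho]\subset I$, then by \eqref{chord} $D(u_j)$ can be computed on this smaller interval. There $F^0-F_j$ is affine up to an error $\prec n^{-3/4}+\rho^{5/2}\le2n^{-3/4}$, by \eqref{coupling}. Hence $D(u_j)-Q_j\prec n^{-3/4}$. For the remaining $O(\rho/\eta)$ indices near the ends of $I$ we use $D(u_j),Q_j\prec\ell^2$. Altogether,
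\[
\int_Ix_\eta\,dD+\int_IQ\,dx\prec\eta^{-1/2}\big(n^{-3/4}|I|+\rho\ell^2\big)\le n^{-9/16}(|I|+\delta).
\]
The drift of $x$ contributes $\int_IQm\,dr\prec\ell^2|I|$. This proves \eqref{null}.

(iii) \emph{The maximal inequality.} By \eqref{Qbound} and Doob's inequality,
\[
\E\sup_{|r-t_0|\le2^i\delta}|\mathcal M(r)-\mathcal M(t_0)|\le C\ell^2(2^i\delta)^{1/2}=C2^{-i/2}\,\ell\delta\cdot2^i\delta .
\]
The factors $2^{-i/2}$ are summable over $i\ge0$, which gives the last claim.
\end{proof}

We also need a lower bound for the drift in \eqref{split}. The point is that the noise creates many blocks of length at least $\ell$, and $x$ varies inside them.

\begin{lem}\label{lem:info}
There is a $c_0>0$ with the following property. For each fixed $\omega\ge1$, with high probability
\[
\int_0^1\!\!\int_{I'}|a|\,y_\lambda^2\,dr\,d\lambda\ \ge\ c_0\,\omega\,\ell\delta\,|I'|
\]
for all $\theta$ and all intervals $I'\subset I\subset I_0$ such that $|I'|\ge\delta$ and $|a|\ge\omega\delta$ on $I'$.
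\end{lem}

\begin{proof}
Divide $I_0$ into consecutive cells $\Delta$ of length $3\ell$, discarding any remainder. Let $\Delta'$ be the middle third of $\Delta$. For a large $C_2$ and a small $c_2>0$, call $\Delta$ \emph{good} if
\[
W-\ch_\Delta W\ge C_2\ell^{1/2}\ \text{ on }\Delta'\qquad\text{and}\qquad\min_c\int_{\Delta'}(x-c)^2\ge c_2\ell^2 .
\]

(i) \emph{Good cells have positive density.} The first event has a fixed positive probability. It is independent of $\mathcal G_1$ and of the increments of $W$ in earlier cells. For the second event, let $\phi$ be the tent function on $\Delta'$ with slopes $\pm1$. By the Cauchy--Schwarz inequality the minimum is at least $\ell^{-1}(\int\phi\,dx)^2$. Given the past, $\int\phi\sigma\,dW^\circ$ has variance at least $c\ell^3$ and fourth moment at most $C\ell^6$, while $\int\phi m\,dr=O(\ell^2)$.

By the Paley--Zygmund inequality, each cell is therefore good with conditional probability bounded away from zero. Since $\delta/\ell=n^{1/9}$, Azuma's inequality and a union bound show that, with high probability, every $I'\subset I_0$ with $|I'|\ge\delta$ contains at least $c_3|I'|/\ell$ good cells.

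(ii) \emph{Each good cell contributes.} Let $\Delta\subset I'$ be good, put $a_\Delta=\min_\Delta|a|\ge\omega\delta$, and let $\lambda\le\omega\delta/a_\Delta$. By \eqref{Hbound}, $\lambda(H-\ch_\Delta H)\prec\delta\ell^{3/2}=n^{-1/18}\ell^2$ on $\Delta$. Also $G-\ch_\Delta G\ge-3M\ell^2$. By \eqref{coupling}, $V-\ch_\Delta V\ge4M\ell^2$ on $\Delta'$ if $C_2$ is large.

So $F^0+\lambda H$ lies strictly above its chord on $\Delta'$. This means that $\Delta'$ lies within one block, and hence $\int_\Delta y_\lambda^2\ge c_2\ell^2$. Integrating over these $\lambda$ shows that $\Delta$ contributes at least $c_2\omega\delta\ell^2$. Take $c_0=c_2c_3$.
\end{proof}

We can now show that long intervals do not affect the estimator.

\begin{lem}\label{lem:tail}
Fix $K\ge1$. Let $\mathcal E(L)$ be the event that, for all $|\theta-\beta(t_0)|\le K\delta$,
\begin{align*}
U_{[s,t]}(\theta)&>0\quad\text{whenever }t_0-K\delta\le s<t_0\text{ and }t\ge t_0+L,\\
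U_{[s,t]}(\theta)&<0\quad\text{whenever }t_0<t\le t_0+K\delta\text{ and }s\le t_0-L .
\end{align*}
Then (i) $\mathcal E(\epsilon)$ holds with high probability, and (ii) $\lim_{K'\to\infty}\limsup_{n}\PP(\Omega_0\setminus\mathcal E(K'\delta))=0$.
\end{lem}

\begin{proof}
We treat the first inequality. The second is symmetric.

(i) Fix a rough path $x$. The pairs $(\alpha,\beta)$ allowed in $\mathcal F_M$ form a compact set in the uniform norm. By Lemma \ref{lem:sign}, $U_{[t_0,t]}(A-\beta(t_0)X)>0$ for every such pair and every real $t\ge t_0+\epsilon$. By Lemma \ref{lem:cont} and compactness, the score stays positive if $V$ has variation at most $C$ and $\|V\|_\infty$, $|s-t_0|$ and $|\theta-\beta(t_0)|$ are below a threshold. The threshold depends on $x$ but not on the pair or on $t$. Now apply \eqref{basic} and dominated convergence.

(ii) It remains to treat $I=[s,t_0+L]$ with $K'\delta\le L\le\epsilon$. Let $K'\ge4M(K+1)$. By \eqref{split},
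\[
U_I(\theta)\ge U_I(F^0)+\int_0^1\!\!\int_I(a-ML_\lambda)\,y_\lambda^2\,dr\,d\lambda .
\]
The part of $I$ to the left of $t_0+M(K+1)\delta$ contributes at least $-\Xi_n'\ell\delta^2$ to the integral, by Lemma \ref{lem:blocks}(ii). Here $\Xi_n'=O_P(1)$ depends on $K$ but not on $K'$.

To the right of that point $a\ge\delta$, so the integrand is at least $ay_\lambda^2/2$ by Lemma \ref{lem:blocks}(i). On $I'=[t_0+L/2,t_0+L]$ we have $a\ge K'\delta/(4M)$. Lemmas \ref{lem:null} and \ref{lem:info} now give, with high probability,
\[
U_I(\theta)\ge\ell\delta L\Big(\frac{c_0K'}{16M}-3\Xi_n-\Xi_n'\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal F_M}\ \PP\big(n^{2/9}|\tilde\beta(t_0)-\beta(t_0)|>K\big)=0 .
\]
\end{theorem}

\begin{proof}
Let $K\ge4M$ and $\theta=\beta(t_0)-K\delta$, and choose $s\in[t_0-2\delta,t_0-\delta]$. For $t_0<t\le t_0+\epsilon$ we have $a\ge K\delta/2$ on $I=[s,t]$. By \eqref{split} and Lemmas \ref{lem:blocks}(i), \ref{lem:null} and \ref{lem:info}, with high probability
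\[
U_I(\theta)\ge\ell\delta\,|I|\,(c_0K/4-2\Xi_n)
\]
for all these $t$. Larger $t$ are covered by Lemma \ref{lem:tail}(i). By \eqref{switch}, with high probability $\tilde\beta(t_0)\ge\theta$ unless $\Xi_n\ge c_0K/8$. The upper bound is symmetric.
\end{proof}

The limit distribution involves two universal constants. Let $w$ be a standard two-sided Brownian motion. Let $\zeta$ be the distance at $0$ between $w(u)+u^2$ and its greatest convex minorant on $\R$, and let $\Lambda$ be the length of the block containing $0$. The variable $\zeta$ is the familiar limit of the gap between a cumulative estimator and its convex minorant \cite{dt,ah}. The end points of the blocks form the stationary point process studied by Groeneboom \cite{g89,g11}. By the midpoint argument, both variables have all moments.

For the rest of this section the parameter is fixed, and $\alpha$ and $\beta$ are continuously differentiable near $t_0$. Let $\mu_n,v_n,\sigma_n$ be the values of $\mu,v,\sigma$ at $t_*=t_0-\delta\log n$, and put
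\[
q_n=(4v_n/\mu_n^2)^{1/3},\qquad \gamma_n^2=\sigma_n^2v_nq_n\,\E\zeta^2,\qquad d_n=\sigma_n^2q_n\,\E\Lambda/6 .
\]

\begin{lem}\label{lem:local}
Fix $K$. There are standard two-sided Brownian motions $w_n$, independent of $\mathcal G_{t_*}$, such that
\[
\frac{U_{[s,t]}(\beta(t_0)+b\delta)}{\ell\delta^2}=\Phi_{n,b}\Big(\frac{t-t_0}\delta\Big)-\Phi_{n,b}\Big(\frac{s-t_0}\delta\Big)+o_P(1),
\]
uniformly in $|b|\le K$ and $t_0-K\delta\le s<t_0<t\le t_0+K\delta$. Here
\[
\Phi_{n,b}(u)=\gamma_nw_n(u)+d_n\{\beta'(t_0)u^2/2-bu\}.
\]
\end{lem}

\begin{proof}
(i) \emph{A stationary process.} Extend the increments of $W^\circ$ on $[t_*,1]$ independently to $\R$, and define $W^\circ_r$ in the same way as $W_r$. Put
\[
\Gamma_r(u)=\mu_nu^2/2+\sqrt{v_n}\,W_r(u).
\]
Let $\zeta_r=D_\R\Gamma_r(0)$. Let $\chi_r$ be the mean of $-\sigma_nW_r^\circ$ over the block of $\Gamma_r$ containing $0$.

Condition on $\mathcal G_{t_*}$. By Brownian scaling, $\big(\zeta_r/\sqrt{v_nq_n},\ \chi_r/(\sigma_n\sqrt{q_n})\big)$ is a process in the time variable $r/(\ell q_n)$ whose law is universal. It is stationary and ergodic, being a functional of the shifted increments of two independent Brownian motions. Its first coordinate is distributed as $\zeta$.

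The mean of a two-sided Brownian motion over $(u,u')\ni0$ has variance $(|u|^3+u'^3)/\{3(u'-u)^2\}$. By stationarity of the blocks, the position of $0$ in its block is uniform given $\Lambda$. So the second coordinate has second moment $\E\Lambda/6$. Since $\delta/\ell\to\infty$, the ergodic theorem gives
\begin{equation}\label{ergodic}
\frac1\delta\int_{t_0}^{t_0+u\delta}\sigma_n^2\zeta_r^2\,dr=\gamma_n^2u+o_P(1),\qquad
\frac1\delta\int_{t_0}^{t_0+u\delta}\chi_r^2\,dr=d_nu+o_P(1).
\end{equation}
By monotonicity, these hold uniformly in $|u|\le K$.

(ii) \emph{Pointwise approximation.} Let $r=r_n$ be any sequence with $|r-t_0|\le K\delta$. We claim that
\begin{equation}\label{pointwise}
\ell^{-2}Q(r)-\zeta_r=o_P(1),\qquad \sup|\ell^{-1/2}y_\lambda(r)-\chi_r|=o_P(1),
\end{equation}
where the supremum is over $\lambda\in[0,1]$, $|b|\le K$ and $[r-\rho,r+\rho]\subset I\subset I_0$.

By \eqref{coupling}, \eqref{Hbound} and the continuity of $\mu$ and $v$ at $t_0$, the function $u\mapsto\ell^{-2}(F^0+\lambda H)(r+\ell u)$ equals $\Gamma_r$ plus an affine function plus $o_P(1)$. This holds uniformly on compact sets, and uniformly in $\lambda$ and $b$. The same is true with $F_j$ in place of $F^0+\lambda H$ when $|u_j-r|\le\eta$. The blocks concerned have length $O_P(\ell)$, by Lemma \ref{lem:blocks}(ii) and the argument for \eqref{Qbound}. So the maxima in \eqref{chord} can be restricted to a compact set on the scale $\ell$, with probability arbitrarily close to one. Since $\eta=o(\ell)$, the first claim follows.

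For the second claim, consider the continuous process $(u,u')\mapsto\ch_{u,u'}\Gamma_r(0)$ on the quadrant $u\le0\le u'$. It vanishes on the boundary, and its minimum is almost surely negative. We use \cite[Lemma 2.6]{kp}: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely does not attain its infimum at two points. Applied on the open quadrant, given $\mathcal G_{t_*}$, this shows that the minimiser is unique.

By the continuity of the argmin at a function with a unique minimiser, the rescaled end points of the block containing $r$ differ by $o_P(1)$ from those for $\Gamma_r$, uniformly in $\lambda$, $b$ and $I$. Finally, $\ell^{-1/2}\{x(r+\ell u)-x(r)\}=\sigma_nW^\circ_r(u)+o_P(1)$ on compact sets, because $\sigma$ is continuous. This proves \eqref{pointwise}.

By \eqref{Qbound} and Lemma \ref{lem:blocks}(ii), on an event of high probability not depending on $r$, all the variables in \eqref{pointwise} are dominated by variables with bounded fourth moments. Hence \eqref{pointwise} holds in $L^2$ on that event, uniformly in $r$, and it can be integrated over $r$.

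(iii) \emph{The drift.} We have $y_\lambda^2\prec\ell$ and $L_\lambda\prec\ell$ on $I=[s,t]$. So the right hand side of \eqref{split} is $o_P(\ell\delta^2)$, and so is the contribution to the drift from points within $\rho$ of $s$ or $t$. Also $a(t_0+u\delta)/\delta\to\beta'(t_0)u-b$ uniformly. By (ii), \eqref{ergodic} and integration by parts,
\[
\frac{U_I(\theta)-U_I(F^0)}{\ell\delta^2}=d_n\int_{(s-t_0)/\delta}^{(t-t_0)/\delta}\{\beta'(t_0)u-b\}\,du+o_P(1).
\]

(iv) \emph{The martingale.} Consider the continuous local martingale
\[
u\mapsto\frac{\mathcal M(t_0+u\delta)-\mathcal M(t_0-K\delta)}{\gamma_n\ell\delta^2},\qquad |u|\le K .
\]
Since $(\ell\delta^2)^2=\ell^4\delta$, its quadratic variation is $u+K+o_P(1)$, by (ii) and \eqref{ergodic}. By the Dambis--Dubins--Schwarz theorem, it is uniformly within $o_P(1)$ of a Brownian motion that is independent of the initial $\sigma$-field. Recentring this Brownian motion at $u=0$ gives $w_n$, and \eqref{null} completes the proof.
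\end{proof}

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and that $\alpha$ and $\beta$ are continuously differentiable near $t_0$. Then, as $n\to\infty$,
\[
n^{2/9}c(t_0)^{-1}\{\tilde\beta(t_0)-\beta(t_0)\}\ \stackrel d\to\ Z:=\argmin_{s\in\R}\{w(s)+s^2\},
\]
where, with $\mu(t_0)=\alpha'(t_0)+x(t_0)\beta'(t_0)$,
\[
c(t_0)=\left[\frac{36\,\E\zeta^2}{(\E\Lambda)^2}\cdot\frac{\beta'(t_0)\,\{4v(t_0)\mu(t_0)\}^{2/3}}{\sigma(t_0)^2}\right]^{1/3}.
\]
\end{theorem}

\begin{proof}
The pair $(\gamma_n,d_n)$ converges almost surely to the corresponding pair $(\gamma,d)$ at $t_0$. Substituting the definitions shows that
\[
c_n:=\{4\beta'(t_0)\gamma_n^2/d_n^2\}^{1/3}\to c(t_0).
\]
Fix $\xi\in\R$, and put $b_n=\xi c_n$ and $\theta_n=\beta(t_0)+b_n\delta$. The variable $b_n$ is bounded in probability, and Lemmas \ref{lem:tail} and \ref{lem:local} are uniform over bounded $b$. So they apply to $\theta_n$.

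On compact sets, $\Phi_{n,b_n}$ converges in distribution to
\[
\Phi(u)=\gamma w(u)+d\{\beta'(t_0)u^2/2-\xi c(t_0)u\},
\]
with $w$ independent of $(\gamma,d)$. This process has an almost surely unique minimiser $\hat u$. Completing the square and rescaling shows that, given $(\gamma,d)$, the variable $\hat u$ is distributed as $c(t_0)(Z+\xi)/\beta'(t_0)$.

If $-K<\hat u<0$, then $\min_{[-K,0]}\Phi<\min_{[0,K']}\Phi$ for every $K'$. This is an open condition on the path of $\Phi$. By Lemma \ref{lem:local}, with limiting probability at least $\PP(-K<\hat u<0)$ there is an $s\in[t_0-K\delta,t_0)$ such that $U_{[s,t]}(\theta_n)>0$ for all $t\in(t_0,t_0+K'\delta]$. Lemma \ref{lem:tail}(ii) covers the remaining $t$. Using \eqref{switch}, and letting first $K'$ and then $K$ tend to infinity, we obtain
\[
\liminf_n\PP(\tilde\beta(t_0)\ge\theta_n)\ge\PP(\hat u<0)=\PP(Z>\xi),
\]
since $Z$ is symmetric. In the same way, $\liminf_n\PP(\tilde\beta(t_0)\le\theta_n)\ge\PP(Z<\xi)$. These bounds hold for every $\xi$, and $Z$ has a continuous distribution. Hence $\{\tilde\beta(t_0)-\beta(t_0)\}/(c_n\delta)\stackrel d\to Z$, and the theorem follows.
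\end{proof}

\begin{note}
The scale $c(t_0)$ is random, since it depends on the exposure. In contrast to the full rank case, it involves the slope of the nuisance function $\alpha$. A steeper $\alpha$ gives shorter blocks, and so leaves less of the variation of $x$ for estimating $\beta$.
\end{note}

\section{Asymptotic minimax lower bound}\label{sec:lower}

We now show that the loss from $n^{1/3}$ to $n^{2/9}$ cannot be avoided, in any neighbourhood of any parameter value. We use Le Cam's method with two mixtures, cf.\ \cite[Section 2.7.4]{tsybakov}. The parameter may not depend on $x$, so we cannot simply subtract $\psi x$ from $\alpha$ when we add $\psi$ to $\beta$. Instead we use a prior on $\alpha$ that does not depend on $x$, and that is nearly invariant under subtraction of a piecewise linear approximation of $\psi x$.

Fix a parameter in $\mathcal F_M$, with $k$th pair $(\alpha^*,\beta^*)$, and fix $\varepsilon>0$. Let $\mathcal U$ be the set of members of $\mathcal F_{2M}$ that differ from it only in the $k$th pair, and for which $\alpha-\alpha^*$ and $\beta-\beta^*$ have uniform norm and Lipschitz constant at most $\varepsilon$.

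\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. There is a constant $c(\mathcal U)>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal U}\ \PP\big(n^{2/9}|T_n-\beta(t_0)|\ge c(\mathcal U)\big)\ge\frac14 ,
\]
where $T_n$ ranges over all functions of the sample and the exposure path. In particular, the minimax mean squared error over $\mathcal U$ is at least of order $n^{-4/9}$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1/(2M)$.

(i) \emph{The two priors.} Let $\psi_0(t)=(\delta-|t-t_0|)_+$. Divide its support into $\nu=\lceil2\delta/\ell\rceil$ equal cells $\Delta_j$, and put $\psi_j(t)=|\Delta_j\cap[0,t]|$ for $j=1,\ldots,\nu$. Let $\xi_0,\ldots,\xi_\nu$ be i.i.d.\ and independent of $x$, with density $(2/\varepsilon)\cos^2(\pi u/\varepsilon)$ on $[-\varepsilon/2,\varepsilon/2]$. Write $f$ for their joint density. For $0<b\le\varepsilon$ and $i=0,1$, let
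\[
\alpha=\alpha^*+\sum_{j=0}^\nu\xi_j\psi_j,\qquad\beta=\beta^*+ib\psi_0 .
\]
For large $n$ these parameters lie in $\mathcal U$. Let $P_{i,\xi}$ be the corresponding law of the sample given $x$, and put $\bar P_i=\int P_{i,\xi}f(\xi)\,d\xi$.

(ii) \emph{Approximating $\psi_0x$.} Let $\varphi=\psi_0\cdot\{x-x(t_0)\}$, and let $\bar\varphi$ be its linear interpolant at the end points of the cells. Let $g_j$ be the slope of $\bar\varphi$ on $\Delta_j$, and put $g_0=x(t_0)$. Then
\[
\psi_0x-\sum_{j=0}^\nu g_j\psi_j=\varphi-\bar\varphi .
\]
For $r,r'$ in one cell,
\[
|\varphi(r)-\varphi(r')|\le\delta|x(r)-x(r')|+\ell|x(r')-x(t_0)| .
\]
After truncation of $m$ and $\sigma$, this has second moment at most $C\delta^2\ell$. Therefore
\begin{equation}\label{costs}
\sum_{j=0}^\nu g_j^2=O_P(1+\delta^3/\ell^2)=O_P(1),\qquad n\int(\varphi-\bar\varphi)^2=O_P(n\delta^3\ell)=O_P(1).
\end{equation}

(iii) \emph{The distance between the mixtures.} Given $x$, a change of variables gives $\bar P_1=\int P_{1,\xi-bg}f(\xi-bg)\,d\xi$. Hence, in total variation,
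\[
\|\bar P_0-\bar P_1\|\le\int|f(\xi)-f(\xi-bg)|\,d\xi+\sup_\xi\|P_{0,\xi}-P_{1,\xi-bg}\| ,
\]
where the supremum is over those $\xi$ for which both densities are positive.

The square root of the marginal prior density has a square integrable derivative, and the squared Hellinger distance is subadditive over products. So the first term is at most $Cb(\sum_jg_j^2)^{1/2}$.

In the second term, the two hazards $h$ and $\tilde h$ are bounded below and differ by $bz_k(\varphi-\bar\varphi)$. The Kullback--Leibler divergence given $x$ is
\[
n\,\E\Big[\int_0^1Y_1\{h\log(h/\tilde h)-h+\tilde h\}\,dt\ \Big|\ x\Big]\le Cnb^2\int(\varphi-\bar\varphi)^2 .
\]
By Pinsker's inequality and \eqref{costs}, $\|\bar P_0-\bar P_1\|\le b\cdot O_P(1)$, where the $O_P(1)$ term does not depend on $b$.

For small $b$, the expectation of $\|\bar P_0-\bar P_1\|$ over $x$ is thus at most $1/2$ for all large $n$. The law of $x$ is the same under both hypotheses, so every test between them has error probabilities that sum to at least $1/2$. The two values of $\beta(t_0)$ differ by $b\delta$, and the theorem follows with $c(\mathcal U)=b/2$.
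\end{proof}

Since $\mathcal U\subset\mathcal F_{2M}$, Theorems \ref{thm:rate} and \ref{thm:lower} apply to the same class and the same loss. Hence $n^{2/9}$ is the local minimax rate, with no logarithmic factor, and $\tilde\beta$ attains it.

\section{Discussion}\label{sec:disc}

With a design of full rank, an order restriction regularises a parameter that is already identified. With a shared exposure it also supplies the identification. Theorem \ref{thm:cons} says exactly when it does so. Theorems \ref{thm:rate}--\ref{thm:lower} show that the usual advantages of isotonic estimation remain: there is no bandwidth, the limit is Chernoff's distribution, and the rate is optimal. The estimator finds both relevant scales, $n^{-1/3}$ and $n^{-2/9}$, from the data, and it uses no knowledge of the law of the exposure.

Theorem \ref{thm:cons} holds path by path, so it allows $\alpha$ and $\beta$ to depend on the realised exposure, for instance through accumulated damage. Theorems \ref{thm:rate}--\ref{thm:lower} treat the parameter functions as fixed and average over the exposure. They also assume that the whole path of $x$ is observed. The optimality statement concerns the rate over monotone Lipschitz classes, and we make no claim that the constant $c(t_0)$ is optimal.

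Some cases remain open. These include several shared exposures with separate effects, and pairs $\alpha,\beta$ that are monotone in opposite directions in such a way that $\alpha'+x\beta'$ changes sign. For rough exposures that are not semimartingales, such as transforms of fractional Brownian motion, Theorem \ref{thm:cons} gives consistency. A limit theorem there would need a replacement for the martingale in Lemma \ref{lem:null}.

\end{document}
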